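\documentclass[11pt]{amsart}

\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{xcolor}
\definecolor{linkblue}{RGB}{0,0,180}
\usepackage[colorlinks=true,linkcolor=linkblue,citecolor=linkblue,urlcolor=linkblue]{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\crefname{theorem}{Theorem}{Theorems}
\crefname{lemma}{Lemma}{Lemmas}
\crefname{corollary}{Corollary}{Corollaries}
\crefname{remark}{Remark}{Remarks}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbR}{\mathbb R}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
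\DeclareMathOperator{\dist}{dist}

\title{A list-size threshold for zero-error codes over the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Associate with a word $x\in(S^{q-1})^n$ the subspace
$x_1^\perp\otimes\cdots\otimes x_n^\perp$. Call a set of words a list-$L$ code
if one quantum measurement, applied to any state in the subspace of a codeword,
always returns a list of at most $L$ words containing that codeword. When the
letters come from one orthonormal basis, these are Elias's zero-error list
codes for the $q/(q-1)$ channel. Vector trifferent codes are list-$2$ codes
with $q=3$.

We prove that for every $q\ge3$ and $L\ge 2q-2$ the optimal rate over the
sphere equals Elias's upper bound $\ln\frac{q}{q-1}$. In particular, there are
list-$4$ codes over $S^2$ with $(3/2)^{n-o(n)}$ words. The value $2q$ is
asymptotically sharp: for fixed $\eps>0$, the optimal rate with
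$L\le(2-\eps)q$ is exponentially small in $q$. Over the discrete alphabet, the
rate at $L=2q-2$ is known to be at most $\exp(-q^{1-o(1)})$.
\end{abstract}

\maketitle

\section{Introduction}

In the $q/(q-1)$ channel of Elias \cite{Elias}, the sender picks one of $q$
letters and the receiver is shown a different one. A code $C\subset[q]^n$ can
be decoded without error into lists of size $L$ when no $y\in[q]^n$ differs in
every coordinate from more than $L$ codewords. Averaging over $y$ gives
\begin{equation}\label{eq:elias}
        |C|\le L\left(\frac q{q-1}\right)^n,
\end{equation}
and Elias showed that the rate $\ln\frac q{q-1}$ is approached as
$L\to\infty$. The case $L=q-1$ is perfect hashing \cite{FK}, and the case
$q=3$, $L=2$ is trifference.

Short lists fall below this rate. For trifferent codes, the polynomial savings
of Bhandari and Khetan \cite{BKdiscrete,BKnew} were followed by the bound
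$(3/2)^n\exp(-10^{-10}n)$ of Girardi, Della Fiore, Lami and Dalai \cite{GDLD}.
For large $q$ the loss is much greater. The rate is exponentially small in $q$
for $L=q-1$ by Fredman and Koml\'os \cite{FK}, and for $L\le1.58q$ by
Chakraborty, Radhakrishnan, Raghunathan and Sasatte \cite{CRRS}. Bhandari and
Radhakrishnan \cite{BR} proved that it is $O(\exp(-q^{1-6\delta}/8))$ for
$L\le\delta q\ln q$, where $0<\delta<1/6$ is fixed.

Bhandari and Khetan \cite{BKvector} replaced the alphabet by a sphere. They
call $C\subset(S^2)^n$ \emph{vector trifferent} if any three codewords form an
orthonormal basis in some coordinate. They proved
$|C|\le(\sqrt2+o(1))(3/2)^n$ and a vector form of the Fredman--Koml\'os
theorem, and Della Fiore \cite{DF} lowered the constant $\sqrt2$ to $1$. These
results carry discrete upper bounds over to the sphere. They leave open whether
the sphere is ever a better alphabet for Elias's list-decoding problem.

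We answer this question for a notion of list decoding which extends the
discrete one and includes vector trifference. On input $u\in S^{q-1}$, the
receiver is handed an arbitrary quantum state in the hyperplane $u^\perp$.
(This hyperplane is the support of the output of the Werner--Holevo channel
\cite{WH} on input $u$.) For $x\in(S^{q-1})^n$, let
\[
        P_x=\bigotimes_{i=1}^n\bigl(I-x_ix_i^{\mathsf T}\bigr)
\]
be the orthogonal projection onto $x_1^\perp\otimes\cdots\otimes x_n^\perp$.
A \emph{measurement} is a finite family of real positive semidefinite matrices
with sum $I$. A finite set $C\subset(S^{q-1})^n$ is a \emph{list-$L$ code} if
there is a measurement $(E_A)$ on $(\bbR^q)^{\otimes n}$, indexed by the sets
$A\subset C$ with $|A|\le L$, such that
\[
        E_AP_x=0\qquad\text{whenever }x\in C\setminus A.
\]
This is zero-error list decoding for a classical-quantum channel, as defined by
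Dalai, Girardi and Lami \cite{DGL}. Their capacity formulas concern channels
with pure outputs, whereas here the output supports have dimension $q-1$ and
any $q-1$ of them intersect.

We check in \cref{sec:model} that \eqref{eq:elias} still holds, that over an
orthonormal basis the definition is exactly Elias's, and that vector trifferent
codes are list-$2$ codes. Let $M(n,q,L)$ be the largest size of a list-$L$ code
in $(S^{q-1})^n$, and put
\[
        R(q,L)=\limsup_{n\to\infty}\frac1n\ln M(n,q,L).
\]
Our first result determines this rate for all $L\ge 2q-2$. Norms of matrices
are operator norms.

\begin{theorem}\label{thm:main}
Let $q\ge3$ and $\eps>0$. For all sufficiently large $n$ there is a
list-$(2q-2)$ code $C\subset(S^{q-1})^n$ with
\[
        |C|\ge e^{-\eps n}\left(\frac q{q-1}\right)^n
        \qquad\text{and}\qquad
        \Bigl\|\sum_{x\in C}P_x\Bigr\|\le q-1+\eps .
\]
Its letters lie in a finite set depending only on $q$ and $\eps$.
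Consequently,
\[
        R(q,L)=\ln\frac q{q-1}\qquad\text{for every }L\ge2q-2.
\]
\end{theorem}

Thus at list size $2q-2$ the rate over the sphere is about $1/q$, while by
\cite{BR} the discrete rate is at most $\exp(-q^{1-o(1)})$. Our second result
shows that the rate over the sphere collapses below this list size.

\begin{theorem}\label{thm:converse}
For every $\eps\in(0,1)$ there are $c>0$ and $q_0$ such that
\[
        R(q,L)\le e^{-cq}
        \qquad\text{whenever }q\ge q_0\text{ and }L\le(2-\eps)q .
\]
The same bound on the rate holds if we only require every set of $L+1$
codewords to be a list-$L$ code.
\end{theorem}

The weaker requirement is met when any $L+1$ codewords contain an orthonormal
basis in some coordinate, since one can measure in that basis. So
\cref{thm:converse} also extends the exponential decay in the vector
Fredman--Koml\'os theorem from $L=q-1$ to $L\le(2-\eps)q$, with a smaller
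constant in the exponent.

The norm estimate in \cref{thm:main} separates the two alphabets already for
$q=3$. A code over a fixed orthonormal basis of $\bbR^3$ is trifferent exactly
when $\|\sum_xP_x\|<3$. Combining \cref{thm:main} with \cite{GDLD}, we obtain
the following.

\begin{corollary}\label{cor:three}
Fix $\Lambda\in(2,3)$. The largest size of a code $C\subset(S^2)^n$ with
$\|\sum_{x\in C}P_x\|\le\Lambda$ is $(3/2)^{n-o(n)}$. If the letters are
restricted to an orthonormal basis, it is at most $(3/2)^n\exp(-10^{-10}n)$ for
large $n$.
\end{corollary}

The threshold has a simple source. Split $2q-1$ vectors in general position
into two groups; then one of the groups spans $\bbR^q$. This is the complement
property known from phase retrieval \cite{BCE}. We show that it allows one of
$2q-1$ hyperplanes to be excluded with certainty, given enough coordinates. A
short suffix of letters in general position then shrinks the long list of a
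discrete code to $2q-2$ words.

In the other direction, decoding fails if two disjoint groups of about $L/2$
words have normal spaces which are non-orthogonal in every coordinate. To find
such groups, we start from two equal groups and make them independent one block
at a time. A rank argument handles the few coordinates where orthogonality
could appear, and a regularity lemma keeps their number small.

\section{Vector trifference as list decoding}\label{sec:model}

The first lemma is a special case of the argument in \cite[Theorem~1]{DGL}.

\begin{lemma}\label{lem:trace}
Let $C\subset(S^{q-1})^n$ be finite and put $\Lambda=\|\sum_{x\in C}P_x\|$.
Then $|C|\le\Lambda(q/(q-1))^n$. If $C$ is a list-$L$ code, then
$\Lambda\le L$.
\end{lemma}

\begin{proof}
Taking traces gives $|C|(q-1)^n\le\Lambda q^n$. For a list-$L$ code, put
$F_x=\sum_{A\ni x}E_A$. Then $F_x\ge0$ and $F_xP_x=P_x$, so $F_x\ge P_x$.
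Hence $\sum_xP_x\le\sum_A|A|E_A\le LI$.
\end{proof}

Suppose that all letters belong to the standard basis, which we identify with
$[q]$. Then $\sum_xP_x$ is diagonal, and its entry at $y\in[q]^n$ counts the
codewords that differ from $y$ everywhere. By \cref{lem:trace}, a list-$L$ code
satisfies Elias's condition. Conversely, under that condition the measurement
in the standard basis is a decoder. The two definitions therefore agree.

\begin{lemma}\label{lem:trifferent}
Every finite vector trifferent code is a list-$2$ code.
\end{lemma}

\begin{proof}
If $u,v,w$ is an orthonormal basis of $\bbR^3$, the projections onto
$u^\perp,v^\perp,w^\perp$ have product zero. Thus $P_xP_yP_z=0$ for all
distinct $x,y,z\in C$. For $x\ne y$ put
\[
        H_{xy}=\im(P_xP_y)+\im(P_yP_x).
\]
This space is invariant under $P_x$ and $P_y$, and it is annihilated by every
other $P_z$.

The spaces attached to different unordered pairs are orthogonal. Indeed, let
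$\{z,w\}\ne\{x,y\}$. One of $z,w$ lies outside $\{x,y\}$, and $H_{xy}$ is
invariant under all the projections. So both $P_zP_w$ and $P_wP_z$ vanish on
$H_{xy}$, which means that $H_{xy}\perp H_{zw}$.

Let $E_{\{x,y\}}$ be the projection onto $H_{xy}$, and let $\Pi$ project onto
the orthogonal complement of all these spaces. Then $\Pi$ commutes with every
$P_x$, and $\Pi P_xP_y=0$ for $x\ne y$. We complete the measurement with
$E_{\{x\}}=\Pi P_x$ and $E_\varnothing=\Pi-\sum_x\Pi P_x$.
\end{proof}

\begin{remark}
For $q=3$ we have
$2^{-n}\Tr(P_xP_y)=\prod_i\frac12(1+\ip{x_i}{y_i}^2)$, which is the kernel used
in \cite{DF}. The upper estimate proved there for its average reads
$\Tr(Z^2)\le2\Tr Z$, where $Z=\sum_xP_x$.
\Cref{lem:trace,lem:trifferent} give the operator inequality $Z\le2I$.
\end{remark}

\section{An exact exclusion lemma}

Unit vectors in $\bbR^q$ are \emph{in general position} if any $q$ of them are
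linearly independent. We shall use the following observation twice.
\begin{equation}\label{eq:contract}
\parbox{0.85\textwidth}{A product of projections $I-uu^{\mathsf T}$ has norm
less than $1$ if the vectors $u$ occurring in it span $\bbR^q$.}
\end{equation}
Indeed, a vector whose length is preserved by the product is fixed by every
factor, and so it is orthogonal to every $u$.

Measurements on several copies that rule out one hypothesis with certainty go
back to Pusey, Barrett and Rudolph \cite{PBR}; see also \cite{BJOP}. We need a
version for hyperplanes.

\begin{lemma}\label{lem:exclude}
Let $k=2q-1$, and let $u_1,\dots,u_k\in S^{q-1}$ be in general position. For
all sufficiently large $m$ there is a measurement $E_1,\dots,E_k$ on
$(\bbR^q)^{\otimes m}$ such that
\[
        E_a\,(I-u_au_a^{\mathsf T})^{\otimes m}=0\qquad(1\le a\le k).
\]
\end{lemma}

\begin{proof}
Write $P_a=(I-u_au_a^{\mathsf T})^{\otimes m}$ and $\Pi_a=I-P_a$. We first
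construct operators whose sum is nearly $I$, and then correct them.

The matrix $F=I-\frac1k\sum_au_au_a^{\mathsf T}$ is positive semidefinite and
has norm $\varphi<1$. Let $G_a$ be the average of
\[
        \frac1k\sum_{j=1}^m
        F^{\otimes(j-1)}\otimes u_au_a^{\mathsf T}\otimes I^{\otimes(m-j)}
\]
over the $m$ cyclic shifts of the tensor factors. Then $G_aP_a=0$, and by
telescoping
\[
        \sum_aG_a=I-F^{\otimes m}.
\]
Keeping only the terms with $j=1$, we get
\begin{equation}\label{eq:margin}
        G_a\ge\frac1{km}\sum_{i=1}^m
        I^{\otimes(i-1)}\otimes u_au_a^{\mathsf T}\otimes I^{\otimes(m-i)}
        \ge\frac1{km}\Pi_a .
\end{equation}

It remains to distribute $F^{\otimes m}$ among the outcomes. On symmetric
matrices define
\[
        T_a(Y)=Y-\Pi_aY\Pi_a=P_aY+YP_a-P_aYP_a,
        \qquad T=T_k\circ\cdots\circ T_1 .
\]
Expand $T(Y)$ into $3^k$ terms. In each term, every $P_a$ occurs to the left of
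$Y$ or to its right, or both. As $k=2q-1$, one side carries at least $q$
different projections. By \eqref{eq:contract}, their product has norm at most
$\gamma^m$, where $\gamma<1$ depends only on $u_1,\dots,u_k$. Hence, for large
$m$,
\[
        \|T(Y)\|\le3^k\gamma^m\|Y\|\le\tfrac12\|Y\|.
\]
The geometric series now gives a symmetric $Y_0$ with
$Y_0-T(Y_0)=F^{\otimes m}$ and $\|Y_0\|\le2\varphi^m$. Put $Y_a=T_a(Y_{a-1})$.
Then $\|Y_{a-1}\|\le2^k\varphi^m$ for $a\le k$, and
\[
        F^{\otimes m}=\sum_{a=1}^k(Y_{a-1}-Y_a)
        =\sum_{a=1}^k\Pi_aY_{a-1}\Pi_a .
\]

Set $E_a=G_a+\Pi_aY_{a-1}\Pi_a$. These matrices sum to $I$ and satisfy
$E_aP_a=0$. By \eqref{eq:margin},
\[
        E_a\ge\Bigl(\frac1{km}-2^k\varphi^m\Bigr)\Pi_a,
\]
and the coefficient is positive for large $m$.
\end{proof}

\section{Reaching the Elias rate}

We now prove \cref{thm:main}. Let $k=2q-1$, and fix $\delta>0$ with
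$\delta\le\eps/3$ and $\delta<\ln\frac q{q-1}$. Put
\[
        n_2=\lceil\delta n\rceil,\qquad n_1=n-n_2,\qquad
        M=\left\lfloor e^{-\delta n_1}\Bigl(\frac q{q-1}\Bigr)^{n_1}\right\rfloor,
        \qquad L_0=\left\lceil\frac{\ln q}\delta\right\rceil .
\]
For large $n$ we have $k\le M\le2^n$ and $M\ge e^{-\eps n}(q/(q-1))^n$. Each of
the $M$ codewords consists of a prefix of length $n_1$ and a suffix of length
$n_2$.

\subsection*{The prefixes}
As in \cite{Elias}, choose the prefixes independently and uniformly from
$[q]^{n_1}$, viewed as words over the standard basis. The probability that some
$y\in[q]^{n_1}$ differs everywhere from $L_0+1$ of them is at most
\[
        q^{n_1}\left(M\Bigl(\frac{q-1}q\Bigr)^{n_1}\right)^{L_0+1}
        \le q^{n_1}e^{-\delta n_1(L_0+1)}<1 .
\]
Fix a choice for which there is no such $y$.

\subsection*{The suffixes}
Take an integer $D$ with $(D/k^2)^\delta\ge2^{k+1}$, and a set
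$\mathcal U\subset S^{q-1}$ of $D$ vectors in general position. Let $t_0$ be a
large constant, chosen below in terms of $q$, $\eps$ and $\mathcal U$. Draw the
suffixes independently and uniformly from $\mathcal U^{n_2}$.

In a given coordinate, $k$ given suffixes have a repeated letter with
probability at most $k^2/D$. So the probability that some $k$ suffixes have
pairwise distinct letters in fewer than $t_0$ coordinates is at most
\[
        M^k\,n_2^{t_0}\,(k^2/D)^{n_2-t_0}=O(n^{t_0}2^{-n}).
\]
For large $n$ we may therefore assume that any $k$ suffixes have pairwise
distinct letters in at least $t_0$ coordinates. In particular, the resulting
code $C$ has $M$ distinct words.

\subsection*{The decoder}
Choose $m$ for which \cref{lem:exclude} holds for every $k$-tuple of distinct
vectors of $\mathcal U$, and require $t_0\ge m(L_0+D^k)$.

First measure the prefix coordinates in the standard basis, and discard every
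codeword whose prefix agrees somewhere with the outcome. At most $L_0$ words
remain. As long as at least $k$ words remain, pick $k$ of them. At most $mL_0$
suffix coordinates have been used so far, so the chosen words have distinct
letters in at least $mD^k$ unused suffix coordinates. In some $m$ of these
coordinates they show the same $k$-tuple of letters. Apply the measurement of
\cref{lem:exclude} to those $m$ coordinates, and discard the word named by the
outcome. The process ends with a list of at most $2q-2$ words.

Along any run, the measurements act on disjoint tensor factors. Attach to the
run the tensor product of the operators of its outcomes, with the identity on
the unused factors. These products are positive semidefinite, and they sum to
$I$ by induction on the decision tree. If a run discards $x$, one factor of its
product annihilates the corresponding factor of $P_x$. Letting $E_A$ be the sum
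over all runs that end with the list $A$, we see that $C$ is a list-$(2q-2)$
code.

\subsection*{The norm}
The matrix $\sum_xP_x$ is block diagonal, with one block for each
$y\in[q]^{n_1}$. A block $Z$ is a sum of the projections of at most $L_0$
suffixes. Choose $\ell\ge q$ with
\[
        L_0^{q-1}(q-1)^\ell+1\le(q-1+\eps)^\ell,
\]
and expand $Z^\ell$. At most $L_0^{q-1}(q-1)^\ell$ terms involve fewer than $q$
codewords, and each has norm at most $1$.

Any other term involves $q$ codewords, and these have distinct letters in at
least $t_0$ coordinates. By \eqref{eq:contract}, the term has norm at most
$\gamma_1^{t_0}$, where $\gamma_1<1$ depends only on $\mathcal U$ and $\ell$.
Take $t_0$ so large that also $L_0^\ell\gamma_1^{t_0}\le1$. Then
$\|Z\|^\ell=\|Z^\ell\|\le(q-1+\eps)^\ell$.

This completes the construction. Letting $\eps\to0$ and using \cref{lem:trace}
gives the formula for $R(q,L)$, and also the first assertion of
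\cref{cor:three}. \qed

\section{A regularity lemma for quadrics}

We turn to \cref{thm:converse}. The discrete arguments of \cite{CRRS,BR} choose
words in phases and pass to subcodes which are constant on the troublesome
coordinates. On the sphere there may be no large subcode of this kind, and
arbitrarily close letters can span a large space. This section provides a
substitute.

Let $\cQ$ be the family of subsets of $S^{q-1}$ that are common zero sets of
collections of quadratic forms. It contains the sphere and is closed under
intersection. A strictly decreasing chain in $\cQ$ has at most $q^2$ steps,
because the space of forms vanishing on the set grows at each step.

All measures below are finitely supported probability measures on
$(S^{q-1})^n$, and inequalities between measures are pointwise. Write $\mu_i$
for the law of the $i$-th letter under $\mu$, and define
\[
        \dist(\nu,\mu)=\frac1n\sum_{i=1}^n\max_{U\in\cQ}|\nu_i(U)-\mu_i(U)| .
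\]
This is a seminorm of $\nu-\mu$, and it is at most $1$. Call $\mu$
\emph{$(\theta,\eta)$-regular} if $\dist(\nu,\mu)\le\eta$ for every measure
$\nu\le\mu/\theta$.

The next lemma is in the spirit of the stable regularity lemma of Malliaris and
Shelah \cite{MS}. The last part of its proof uses the experts construction of
Ben-David, P\'al and Shalev-Shwartz \cite{BPS}.

\begin{lemma}\label{lem:regular}
Let $0<\theta\le1/2$, $0<\eta\le1$ and
$T=\lfloor2^{14}q^4\eta^{-4}\rfloor+1$. For every measure $\mu$ there is a
$(\theta,\eta)$-regular measure $\mu'\le(2/\theta)^T\mu$.
\end{lemma}

\begin{proof}
Suppose not. We claim that every $\rho\le(2/\theta)^{T-1}\mu$ is a finite
mixture of measures $\nu\le(2/\theta)\rho$ whose mean distance from $\rho$ is
at least $\eta/4$.

Put $\rho^{0}=\rho$. While $(1-\theta)^l\ge1/2$, the construction will give
$\rho^l\le(1-\theta)^{-l}\rho\le2\rho$, so $\rho^l$ is not regular. We may then
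write
\[
        \rho^l=\theta\nu^l+(1-\theta)\rho^{l+1},
        \qquad \dist(\nu^l,\rho^l)>\eta .
\]
Stop at the first $l_*$ with $(1-\theta)^{l_*}<1/2$. If
$\dist(\rho^l,\rho)>\eta/2$ for some $l<l_*$, the equal mixture of $\rho^l$ and
$2\rho-\rho^l$ proves the claim. Otherwise use
\[
        \rho=\sum_{l<l_*}\theta(1-\theta)^l\nu^l+(1-\theta)^{l_*}\rho^{l_*}.
\]
The measures $\nu^l\le(2/\theta)\rho$ have total weight above $1/2$ and
distance above $\eta/2$ from $\rho$, and
$\rho^{l_*}\le4\rho\le(2/\theta)\rho$. This proves the claim.

We define a martingale of measures $\mu^0=\mu,\mu^1,\dots,\mu^T$. Given
$\mu^{t-1}$, draw two independent components $\alpha^t,\beta^t$ of its mixture,
and let a fair coin select one of them as $\mu^t$. By convexity,
$\bbE\dist(\alpha^t,\beta^t)\ge\eta/4$. Finally draw a word $x$ from $\mu^T$.

Fix a coordinate $i$. Before the $t$-th coin is tossed, choose $U_t\in\cQ$
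maximizing $|\alpha^t_i(U)-\beta^t_i(U)|$, and call the maximum $d_t$. Let
$\sigma_t=1$ if the coin selects the component giving $U_t$ the larger mass
(taken to be $\alpha^t$ in case of a tie), and let $\sigma_t=-1$ otherwise.
Given everything that precedes the toss, $\sigma_t$ is a fair sign. By the
martingale property,
\begin{equation}\label{eq:gain}
        \bbE\bigl[\sigma_t\one(x_i\in U_t)\bigr]
        =\bbE\bigl[\sigma_t\,\mu^t_i(U_t)\bigr]=\tfrac12\bbE d_t .
\end{equation}

For $J\subset[T]$ with $|J|\le q^2$, put
\[
        e_J(t)=\one\Bigl(\,\bigcap_{r\in J,\ r\le t}U_r\subset U_t\Bigr),
\]
where an empty intersection is the whole sphere. For every outcome of the
process there is such a $J$ with $e_J(t)=\one(x_i\in U_t)$ for all $t$. To find
it, scan $t=1,\dots,T$, and add $t$ to $J$ whenever $U_t$ contains $x_i$ but
does not contain the current intersection. The bound on chains gives
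$|J|\le q^2$.

For fixed $J$, the value $e_J(t)$ is known before the $t$-th toss. Hence
\[
        \bbE\exp\Bigl(\lambda\sum_t\sigma_te_J(t)\Bigr)\le e^{\lambda^2T/2}
        \qquad(\lambda>0).
\]
There are at most $(T+1)^{q^2}$ sets $J$. Summing over them, applying Jensen's
inequality and optimizing $\lambda$, we deduce from \eqref{eq:gain} that
\[
        \frac12\sum_t\bbE d_t\le\bbE\max_J\sum_t\sigma_te_J(t)
        \le q\sqrt{2T\ln(T+1)} .
\]
The average of the left side over $i$ is at least $T\eta/8$. Thus
$T\eta^2\le128q^2\ln(T+1)\le128q^2\sqrt T$, contrary to the choice of $T$.
\end{proof}

Call a function on $S^{q-1}$ \emph{simple} if it is a $\{0,1\}$-valued function
of the indicators of four members of $\cQ$. Expanding it as a multilinear
polynomial, we can write it as a linear combination of indicators of members of
$\cQ$, with coefficients of total absolute value at most $3^4=81$.

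\begin{lemma}\label{lem:tail}
Let $g_1,\dots,g_n\colon(S^{q-1})^m\to\{0,1\}$ be simple in each variable when
the other variables are fixed, and put
\[
        g(x^1,\dots,x^m)=\frac1n\sum_{i=1}^ng_i(x^1_i,\dots,x^m_i).
\]
If the words $x^1,\dots,x^m$ are drawn independently from a
$(\theta,\eta)$-regular measure $\mu$, then
\[
        \bbP\bigl[g>\bbE g+162m\eta\bigr]<\theta/\eta .
\]
\end{lemma}

\begin{proof}
Call this event $B$, and suppose that $\bbP[B]\ge\theta/\eta$. Draw
$y^1,\dots,y^m$ from the product measure conditioned on $B$, independently of
$x^1,\dots,x^m$. Let $b_t$ be the probability of $B$ given that the first $t-1$
words are $y^1,\dots,y^{t-1}$. The conditional law $\nu^t$ of $y^t$ given these
words satisfies $\nu^t\le\mu/b_t$. Moreover, $b_t<\theta$ has probability at
most $\theta/\bbP[B]\le\eta$. So $\bbE\dist(\nu^t,\mu)\le2\eta$.

Conditioning on $y^1,\dots,y^{t-1}$ and $x^{t+1},\dots,x^m$, and using
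simplicity, we obtain
\[
        \bbE g(y^1,\dots,y^t,x^{t+1},\dots,x^m)
        -\bbE g(y^1,\dots,y^{t-1},x^t,\dots,x^m)\le81\cdot2\eta .
\]
Summing over $t$ gives $\bbE[g\mid B]\le\bbE g+162m\eta$, which contradicts the
definition of $B$.
\end{proof}

\section{Finding linked tuples}

For a tuple $X$ of words, let $W_i(X)\subset\bbR^q$ be the span of their $i$-th
letters, and let $N_i(X)$ be the projection onto $W_i(X)^\perp$. For two tuples
put
\[
        r_i(X,X')=\rank\bigl(N_i(X)N_i(X')\bigr).
\]
This is the rank of the inner product restricted to
$W_i(X)^\perp\times W_i(X')^\perp$. Hence adding one word to either tuple
lowers $r_i$ by $0$ or $1$. We say that $X$ and $X'$ are \emph{linked} if
$r_i(X,X')\ge1$ for all $i$.

\begin{lemma}\label{lem:obstruction}
Two linked tuples from a list-$L$ code contain together at most $L$ distinct
words.
\end{lemma}

\begin{proof}
Choose $w_i\perp W_i(X)$ and $w_i'\perp W_i(X')$ with $\ip{w_i}{w_i'}\ne0$. Put
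$w=\bigotimes_iw_i$ and $w'=\bigotimes_iw_i'$. Since
$\sum_A\ip{w}{E_Aw'}=\ip w{w'}\ne0$, some $A$ has $E_Aw\ne0$ and $E_Aw'\ne0$.
We have $P_xw=w$ for $x$ in $X$ and $P_xw'=w'$ for $x$ in $X'$, so all these
words belong to $A$.
\end{proof}

The main estimate holds for every measure, with no decoding assumption.

\begin{lemma}\label{lem:linked}
For every $\xi\in(0,1)$ there are $c>0$ and $q_0$ with the following property.
Let $q\ge q_0$ and $1\le s\le(1-\xi)q$, and let $n$ be sufficiently large in
terms of $q$ and $\xi$. If $X$ and $X'$ each consist of $s$ words, all $2s$
drawn independently from a measure $\mu$, then
\[
        \bbP[X\text{ and }X'\text{ are linked}]\ge\exp(-e^{-cq}n).
\]
\end{lemma}

\begin{proof}
Let $h=\lceil8/\xi^2\rceil$. For large $q$ we can split the $s$ positions into
$h$ blocks, possibly empty, each of size at most $\xi^2q/4$. For
$0\le j\le h$, \emph{experiment $j$} produces the tuples
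\[
        X=(Y_1,\dots,Y_h),\qquad X'=(Y_1',\dots,Y_j',Y_{j+1},\dots,Y_h),
\]
where all words of $Y_1,\dots,Y_h,Y_1',\dots,Y_j'$ are independent with law
$\mu$. It uses at most $2q$ independent words. Let $\pi_j(\mu)$ be the
probability that $X$ and $X'$ are linked. Since $s<q$, we have $\pi_0(\mu)=1$,
and we must bound $\pi_h(\mu)$.

Call a coordinate \emph{critical} if $r_i(X,X')\le\xi^2q/2$.

\smallskip\noindent\emph{Step 1: critical coordinates are rare on average.}
Fix $j$ and $i$, and put $\tau=\Tr(N_i(X)N_i(X'))$. A product of two
projections has norm at most $1$, so $\tau\le r_i(X,X')$.

Given the shared blocks, the two projections are independent and identically
distributed. Their common conditional mean $\bar N$ has trace at least
$q-s\ge\xi q$. Therefore
\[
        \bbE\tau=\bbE\Tr(\bar N^2)\ge\xi^2q .
\]
Adding a word to one tuple subtracts a projection of rank at most one from its
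$N_i$, which lowers $\tau$ by an amount in $[0,1]$. So replacing one of the
independent words changes $\tau$ by at most $2$. By McDiarmid's inequality
\cite{McD},
\begin{equation}\label{eq:p}
        \bbP[i\text{ is critical}]
        \le\exp\Bigl(-\frac{2(\xi^2q/2)^2}{2q\cdot 2^2}\Bigr)
        =e^{-\xi^4q/16}=:p .
\end{equation}

\smallskip\noindent\emph{Step 2: a tail bound for regular measures.}
Let $V$ and $V'$ be the $q\times s$ matrices whose columns are the $i$-th
letters of $X$ and $X'$, with column spaces $W$ and $W'$. We have
\[
        r_i=\dim(W+W'^\perp)-\dim W,\qquad
        \dim(W^\perp\cap W')=\dim W'-\rank(V^{\mathsf T}V').
\]
It follows that
\[
        r_i(X,X')=q-\rank V-\rank V'+\rank(V^{\mathsf T}V').
\]

Let the $i$-th letter $u$ of one independent word vary, with the others fixed.
It occupies at most one column of each of $V$ and $V'$. So the three ranks
range over at most $2$, $2$ and $3$ consecutive values, and they are determined
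by four conditions of the form ``the rank is at most $t$''. Each such condition
is the vanishing of certain minors, which are homogeneous in $u$ of degree at
most $2$. After squaring the linear minors and multiplying the constant ones by
$\|u\|^2$, we see that it defines a member of $\cQ$.

Thus the indicator that $i$ is critical is simple in each variable. By
\eqref{eq:p} and \cref{lem:tail}, if $\mu$ is $(\theta,\eta)$-regular, then in
every experiment
\begin{equation}\label{eq:tail}
        \bbP[\text{more than }\kappa n\text{ coordinates are critical}]
        <\theta/\eta,\qquad \kappa:=p+324q\eta .
\end{equation}

\smallskip\noindent\emph{Step 3: separating one block.}
Let $j<h$. In experiment $j$, let $G$ be the event that the tuples are linked
and at most $\kappa n$ coordinates are critical. We claim that
\begin{equation}\label{eq:step}
        \pi_{j+1}(\mu)\ge\tfrac12\,q^{-\kappa n}\,\bbP[G]^2 .
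\end{equation}
Condition on all blocks except $Y_{j+1}$, and let $X_0,X_0'$ be the two tuples
with that block omitted. Let $\mathcal A$ be the set of values $Y$ of the block
for which $G$ occurs, and let $a$ be its probability. Suppose that $a>0$, and
put
\[
        J=\{i:r_i(X_0,X_0')\le\xi^2q/2\}.
\]
The coordinates in $J$ are critical for every value of $Y$, so
$|J|\le\kappa n$. In a coordinate outside $J$, the rank stays positive after we
add any block to $X_0$ and any block to $X_0'$, since at most $\xi^2q/2$ words
are added.

For each $Y\in\mathcal A$ and $i\in J$, choose non-orthogonal vectors
$w_i\perp W_i(X_0,Y)$ and $w_i'\perp W_i(X_0',Y)$. Put
\[
        v(Y)=\bigotimes_{i\in J}w_i,\qquad v'(Y)=\bigotimes_{i\in J}w_i' .
\]
The matrix $f(Y,Y')=\ip{v(Y)}{v'(Y')}$ on $\mathcal A\times\mathcal A$ has
nonzero diagonal entries and rank at most $q^{|J|}$. Whenever $f(Y,Y')\ne0$,
the tuples $(X_0,Y)$ and $(X_0',Y')$ are linked.

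Join distinct $Y,Y'\in\mathcal A$ if $f(Y,Y')\ne0$ or $f(Y',Y)\ne0$. An
independent set in this graph gives a nonsingular diagonal submatrix, so it has
size at most $q^{|J|}$. By the Motzkin--Straus theorem \cite{MoS}, two
independent samples from any distribution on a graph with independence number
$\alpha$ are equal or adjacent with probability at least $1/\alpha$. By
symmetry, two independent blocks therefore lie in $\mathcal A$ and satisfy
$f(Y,Y')\ne0$ with probability at least $\frac12a^2q^{-\kappa n}$. Averaging
over the conditioning and using $\bbE a^2\ge(\bbE a)^2$ proves \eqref{eq:step}.

\smallskip\noindent\emph{Step 4: induction.}
Put $\delta_j=p^{6^{-j}}$. We show that, if $q$ is large in terms of $\xi$ and
$n$ is large in terms of $q$ and $\xi$, then
\[
        \pi_j(\mu)\ge e^{-\delta_jn}\qquad\text{for every measure }\mu .
\]
This is clear for $j=0$. Assume it for some $j<h$, and write
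\[
        \delta=\delta_j,\qquad\eta=\delta^{1/5},\qquad
        \theta=\tfrac12\eta e^{-\delta n}.
\]
Given $\mu$, take $\mu'$ and $T$ from \cref{lem:regular}. For $\mu'$, the
induction hypothesis and \eqref{eq:tail} give
$\bbP[G]\ge\frac12e^{-\delta n}$. We also have $\mu\ge(\theta/2)^T\mu'$, and
each experiment uses at most $2q$ words. So \eqref{eq:step} yields
\[
        \pi_{j+1}(\mu)\ge(\theta/2)^{2qT}\pi_{j+1}(\mu')
        \ge\frac18\Bigl(\frac\eta4\Bigr)^{2qT}
        \exp\bigl(-\bigl[(2qT+2)\delta+\kappa\ln q\bigr]n\bigr).
\]
The factor in front of the exponential depends on neither $n$ nor $\mu$. Since
$T=O(q^4\delta^{-4/5})$ and $p\le\delta$, the bracket is $O(q^5\delta^{1/5})$,
with an absolute implied constant.

Now $\delta\le e^{-cq}$, where
\[
        c=\frac{\xi^4}{16\cdot6^h}.
\]
Hence for large $q$ the bracket is smaller than $\delta^{1/6}=\delta_{j+1}$.
This completes the induction for large $n$, and $\delta_h=e^{-cq}$ gives the
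lemma.
\end{proof}

\begin{proof}[Proof of \cref{thm:converse}]
Put $\xi=\eps/4$ and $s=\lceil(L+1)/2\rceil$, so that $s\le(1-\xi)q$ for large
$q$. Let $C$ be a finite code in which every set of $L+1$ words is a list-$L$
code. This holds in particular if $C$ is a list-$L$ code, since lists can be
intersected with any subcode.

Draw two $s$-tuples independently and uniformly from $C$. Suppose that they are
linked and that their $2s$ words are distinct. Deleting one word if necessary,
we obtain linked tuples with exactly $L+1$ words, contrary to
\cref{lem:obstruction}. So linked tuples must contain a repetition, and
\cref{lem:linked} gives
\[
        \exp(-e^{-cq}n)\le\binom{2s}2\frac1{|C|}
\]
for large $n$. Therefore $|C|\le2q^2\exp(e^{-cq}n)$.
\end{proof}

\section{On the position of the threshold}

Let $L_*(q)$ be the least $L$ for which $R(q,L)=\ln\frac q{q-1}$. Our two
theorems show that
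\[
        (2-o(1))q\le L_*(q)\le2q-2 .
\]
They do not determine $L_*(q)$ for an individual $q\ge3$. In particular, they
leave open whether lists of size two or three attain the rate $\ln(3/2)$ over
$S^2$, and they give no new bound on the size of vector trifferent codes.

\Cref{cor:three} does restrict how such a bound can be proved. Vector
trifferent codes satisfy $\sum_xP_x\le2I$. On the ternary alphabet this
condition is unchanged when $2$ is replaced by any number in $(2,3)$. On the
sphere, every such replacement allows the growth rate $3/2$. An exponential
improvement of the bound in \cite{DF} must therefore use more than the
inequality $\sum_xP_x\le(2+\eps)I$, however small the fixed $\eps>0$ is.

\end{document}
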